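\documentclass[10pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm,bm,framed}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rE}{\rho_{\mathrm{E}}}
\newcommand{\rM}{\rho_{\mathrm{M}}}
\newcommand{\pt}[1]{\par\medskip\noindent\textbf{#1.} }
\newcommand{\eop}{\hspace*{\fill}$\blacksquare$}

\begin{document}

\title{Minimax Rates of Mean Partitions in Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
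\maketitle

\begin{abstract}
Mean partitions are known to be consistent when the dataset and the number of
clusters are fixed. This paper asks how many sample partitions are needed. For
$n$ partitions of $m$ data points into at most $\ell$ clusters, we show that mean
partitions have excess risk $O(\sqrt{\ell\log\ell/n})$, for every $m$ and every
distribution. We then show that the worst-case excess risk of any consensus
method is at least $\ell^{-o(1)}\min\{1,\sqrt{\ell/n}\}$, even on hard
partitions. Hence the mean partition approach is minimax optimal up to a factor
that is subpolynomial in $\ell$ and independent of $n$. Both bounds hold for the
squared Euclidean distance and for the misclassification distance. The lower
bound hides a Reed--Muller code in the set of expected partitions. Finally, we
show that its subpolynomial factor cannot be replaced by a constant: every fixed
accuracy $\varepsilon$ is reached with $O(\ell^{1-c(\varepsilon)})$ sample
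partitions.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Repeated runs of clustering algorithms on one dataset rarely agree. Consensus
clustering regards their outputs as a sample of $n$ partitions and summarizes the
sample by one partition. A common summary is a mean partition, that is, a
minimizer of the average dissimilarity to the sample \cite{Dimitriadou2002}.
Every sample partition costs a run of a clustering algorithm. It is therefore of
interest how large $n$ must be in terms of the number $m$ of data points and the
number $\ell$ of clusters.

Jain \cite{Jain2015} proved that mean partitions and their variations are strongly
consistent. His theorems cover soft partitions and arbitrary distributions, and
they do not need a unique expected partition. They give no error bound at any
finite sample size. The other results that apply to the problem are of three kinds:
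\begin{enumerate}
\itemsep0em
\item[(K1)] Limit theorems for Fr\'echet mean sets in more general spaces
\cite{Evans2024,Schoetz2022}. As in \cite{Jain2015}, the space and the
distribution are fixed.
\item[(K2)] Results for special distributions. These assume noise around a true
partition \cite{Topchy2004}, support in a small ball \cite{Jain2016c}, or
extendible geodesics \cite{LeGouic2023}.
\item[(K3)] Rates based on covering numbers
\cite{Ahidar2020,Schoetz2019,Shapiro2009}. The partition space has dimension
$(\ell-1)m$. Without a growth condition, the usual volume argument gives the
order $\sqrt{\ell m/n}$, up to logarithms.
\end{enumerate}
Two recent papers treat neighboring problems. Zhang et al.~\cite{Zhang2025} bound
the excess risk of a spectral consensus method that works on co-association
matrices and does not match clusters. Portales et al.~\cite{Portales2025} give
dimension-dependent bounds for Wasserstein barycenters with few atoms, where
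points are sampled from finitely many fixed measures. We know of no earlier
distribution-free bound for mean partitions that is independent of $m$, and of no
lower bound that grows with $\ell$.

We normalize dissimilarities to the range $[0,2]$ and prove three results.
(i) The errors of mean partitions and variations are $O(\sqrt{\ell\log\ell/n})$,
uniformly in $m$ and in the distribution. (ii) No consensus method has a
worst-case error below $\ell^{-o(1)}\min\{1,\sqrt{\ell/n}\}$. (iii) For every
continuous loss of the Euclidean distance, a fixed accuracy is reached with a
sample size that is sublinear in $\ell$. Results (i) and (ii) determine the minimax
rate up to a factor $\ell^{o(1)}$. Result (iii) shows that some such factor is
unavoidable in (ii).

Result (i) is a short application of Maurer's contraction inequality
\cite{Maurer2016}. Most of the work lies in (ii) and (iii). That locally decodable
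codes obstruct uniform laws of large numbers is an idea of Bri\"et, Dvir, and Gopi
\cite{Briet2017}. For (ii), we show that an optimal matching of clusters can act as
the decoder of such a code, and that all codewords can be made exact expected
partitions of one distribution. For (iii), we combine the subsampling argument of
Katz and Trevisan \cite{Katz2000} with the fact that matchings can be approximated
locally \cite{Nguyen2008}.

Section \ref{sec:geometry} recalls the partition space. Section \ref{sec:theory}
states the results, and Section \ref{sec:criteria} extends the upper bound to
further criteria. Section \ref{sec:conclusion} lists what remains open. Proofs are
collected in the appendix.

\section{Geometry of Partition Spaces}\label{sec:geometry}

This section recalls the orbit space model of \cite{Jain2015} and introduces our two
main criteria. We write $[m]=\{1,\dots,m\}$. Logarithms are natural.

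\subsection{Partitions}

A partition of $m$ data points into at most $\ell$ clusters is represented by a
matrix $\bm X=(x_{rj})\in[0,1]^{\ell\times m}$ whose columns sum to one. Rows are
clusters, and zero rows are empty clusters. The partition $X$ is the orbit of
$\bm X$ under row permutations, and we write $\bm X\in X$. The set of partitions is
$\cP=\cP_{\ell,m}$. The subset $\cP^+_{\ell,m}$ of hard partitions consists of the
orbits of binary matrices. The entrywise $l_p$-norm induces the metric
\[
\delta_p(X,Z)=\min\{\|\bm X-\bm Z\|_p : \bm X\in X,\ \bm Z\in Z\},
\]
under which $\cP$ is compact.

\subsection{Matching Criteria}

Given $\bm X\in X$ and $\bm Z\in Z$, the matrix $\bm W=\bm Z\bm X^T/m$ lists the
normalized overlaps of the clusters. Its entries are non-negative and sum to one.
We define
\[
e(X)=\frac{\|\bm X\|_2^2}{m},\qquad
\alpha(X,Z)=\max_{\sigma\in\mathrm{Sym}_\ell}\sum_{p=1}^{\ell}W_{p\sigma(p)}.
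\]
Both numbers lie in $[0,1]$ and do not depend on the representations. The
\emph{Euclidean criterion} and the \emph{misclassification criterion} are
\begin{align*}
\rE(X,Z)&=\delta_2(X,Z)^2/m=e(X)+e(Z)-2\alpha(X,Z),\\
\rM(X,Z)&=2-2\alpha(X,Z).
\end{align*}
Both are continuous and take values in $[0,2]$. The first defines the usual mean
partition. The second is equivalent to the Meil\u{a}--Heckerman criterion in
\cite{Jain2015}. It equals $\delta_1(X,Z)/m$ if $X$ is hard.

\section{Fr\'echet Consensus Clustering with Finite Samples}\label{sec:theory}

This section defines the error measures and states the minimax theorem. It then
describes the codes behind the lower bound and closes with a consistency theorem
for many clusters.

\subsection{Fr\'echet Functions}

Let $\rho$ be a continuous criterion, and let $X_1,\dots,X_n$ be drawn i.i.d.\ from a
distribution $Q$ on $\cP$. The sample and expected Fr\'echet functions are
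\[
F_n(Z)=\frac1n\sum_{i=1}^n\rho(X_i,Z),\qquad F_Q(Z)=\int_{\cP}\rho(X,Z)\,dQ(X).
\]
Their minimum values are the variations $V_n$ and $V_Q$. Their minimizers form the
set $\cF_n$ of mean partitions and the set $\cF_Q$ of expected partitions. The
\emph{excess risk} of $Z$ is $F_Q(Z)-V_Q$. The uniform deviation
$\Delta_n=\sup_{Z\in\cP}|F_n(Z)-F_Q(Z)|$ satisfies
\begin{equation}\label{eq:basic}
|V_n-V_Q|\le\Delta_n,\qquad \max_{M\in\cF_n}F_Q(M)-V_Q\le2\Delta_n .
\end{equation}
A \emph{consensus method} is any measurable, possibly randomized, rule that maps the
sample to a partition $\hat Z\in\cP$.

\subsection{The Minimax Rate}

For $\ell\ge4$, let $\Lambda=\sqrt{\log\ell\,\log\log\ell}$. Note that
$e^{\Lambda}=\ell^{o(1)}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\rho\in\{\rE,\rM\}$. There is an absolute constant $c>0$ such that the following
holds.
\begin{enumerate}
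\item For all $\ell\ge2$, all $m,n\ge1$, all distributions $Q$ on $\cP_{\ell,m}$, and
all $t>0$,
\[
\E\Delta_n\le17\sqrt{\frac{\ell\log\ell}{n}},\qquad
\Prob(\Delta_n\ge\E\Delta_n+t)\le e^{-nt^2/2}.
\]
\item For every $\ell\ge4$ there is an $m$ with $\ell\le m\le16e^{\Lambda}\ell$ and
the following property. For every $n$ and every consensus method $\hat Z$, some
distribution $Q$ on $\cP^+_{\ell,m}$ satisfies
\[
\E F_Q(\hat Z)-V_Q\ge c\,e^{-8\Lambda}\min\big\{1,\sqrt{\ell/n}\big\}.
\]
\item For the same $\ell$ and $m$, there is one distribution $Q$ on $\cP^+_{\ell,m}$
such that for all $n$,
\[
V_Q-\E V_n\ge c\,e^{-8\Lambda}\min\big\{1,\sqrt{\ell/n}\big\}.
\]
\end{enumerate}
\end{theorem}

Thus, for every accuracy $\varepsilon<ce^{-8\Lambda}$, the number of sample partitions
that is necessary and sufficient in the worst case is
$\ell^{1+o(1)}/\varepsilon^2$. Assertion (3) concerns the scale of the Central Limit
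Theorem for variations: for $n\ge\ell$, the worst-case mean of $\sqrt n(V_Q-V_n)$ is
$\ell^{1/2+o(1)}$. For $\rM$, both Fr\'echet functions are concave in $\bm Z$ and
have hard minimizers. In this case the theorem also holds if consensus partitions are
required to be hard.

Assertion (1) gives a quantitative form of the set convergence in \cite{Jain2015}. Let
$D(\cF_n,\cF_Q)=\max_{M\in\cF_n}\delta_2(M,\cF_Q)$. Given $\varepsilon>0$, let $\Gamma$
be the least excess risk of a partition at distance at least $\varepsilon\sqrt m$ from
$\cF_Q$. If such partitions exist, then $\Gamma>0$ by compactness. Taking $t=\Gamma/4$
and using \eqref{eq:basic}, we obtain:

\begin{corollary}
Let $\rho\in\{\rE,\rM\}$ and $n\ge(68/\Gamma)^2\,\ell\log\ell$. Then
\[
\Prob\big(D(\cF_n,\cF_Q)\ge\varepsilon\sqrt m\big)\le e^{-n\Gamma^2/32}.
\]
\end{corollary}

By the Borel--Cantelli lemma, we recover for both criteria that
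$D(\cF_n,\cF_Q)\to0$ and $V_n\to V_Q$ almost surely.

\subsection{Lower Bounds by Parity Codes}

The lower bounds follow from a general reduction. The next definition is a version
of the usual normal form of binary linear locally decodable codes
\cite{Yekhanin2012}.

\begin{definition}
Let $q\ge2$ be even and $k,b\ge1$. A \emph{$(k,N,q,b)$-parity code} consists of a map
$y:\{\pm1\}^k\to\{\pm1\}^N$ and families $\cM_1,\dots,\cM_k$. Each family consists of
$b$ pairwise disjoint $q$-element subsets of $[N]$, called blocks, and
\[
\prod_{a\in B}y_a(\theta)=\theta_i
\qquad\text{for all }\theta\in\{\pm1\}^k,\ i\in[k],\ B\in\cM_i .
\]
\end{definition}

\begin{proposition}\label{prop:reduction}
Suppose that a $(k,N,q,b)$-parity code exists. Let $\rho\in\{\rE,\rM\}$, $\ell\ge2N$,
$m=16qN$, and
\[
r_n=10^{-4}\,\frac{b}{q^5N}\,\min\big\{1,\sqrt{k/n}\big\}.
\]
\begin{enumerate}
\item For every $n$ and every consensus method, some distribution on
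$\cP^+_{\ell,m}$ gives expected excess risk at least $r_n$.
\item Some distribution $Q_0$ on $\cP^+_{\ell,m}$ satisfies $V_{Q_0}-\E V_n\ge r_n$
for all $n$.
\end{enumerate}
\end{proposition}

We apply the reduction to binary images of Reed--Muller codes. Decoding these codes
by sums along lines is classical.

\begin{lemma}\label{lem:code}
Let $q\ge2$ be a power of two and $d\ge1$. There is a $(k,N,q,b)$-parity code with
$k=\binom{q-1+d}{d}$, $N=q^{d+1}$, and $b=N/q$.
\end{lemma}

\subsection{Consistency with Many Clusters}

Theorem \ref{thm:main} suggests that consistency requires more sample partitions than
clusters. This is not so. We consider criteria of the form
\begin{equation}\label{eq:psi}
\rho(X,Z)=\Psi\big(e(X),e(Z),\alpha(X,Z)\big),
\end{equation}
where $\Psi:[0,1]^3\to\R$ is continuous. Examples are $\rE$, $\rM$, and
$h(\delta_2/\sqrt m)$ for any continuous loss $h$.

\begin{theorem}\label{thm:sublinear}
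Let $\rho$ be of the form \eqref{eq:psi} and let $\varepsilon>0$. There are constants
$c,C>0$, depending only on $\Psi$ and $\varepsilon$, such that
\[
\E\Delta_n\le\varepsilon+C\sqrt{\ell^{1-c}/n}
\]
for all $\ell,m,n\ge1$ and all distributions $Q$ on $\cP_{\ell,m}$.
\end{theorem}

In particular, the worst-case error tends to zero along $n=\ell$. Hence the factor
$e^{-8\Lambda}$ in Theorem \ref{thm:main} cannot be replaced by a constant. We may also
let the space and the distribution change with the sample size.

\begin{corollary}\label{cor:growth}
\leavevmode
\begin{enumerate}
\item Let $\rho$ be of the form \eqref{eq:psi}. For each $n$, draw a sample of size $n$
from an arbitrary distribution on $\cP_{\ell_n,m_n}$. If $\ell_n\le n^{1+o(1)}$, then
$\Delta_n\to0$ almost surely, whatever the growth of $m_n$.
\item Let $\rho\in\{\rE,\rM\}$ and $A>0$. There is an $\varepsilon_A>0$ such that, for
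all large $\ell$ and all $n\le(\log\ell)^A$, the expected excess risk of every consensus
method is at least $\varepsilon_A$ for some $m$ and some distribution on
$\cP^+_{\ell,m}$.
\end{enumerate}
\end{corollary}

The range between the two assertions is tied to a problem of coding theory. Suppose
that some consensus method were uniformly consistent with $n=\lceil\ell^{1-c}\rceil$ for
one fixed $c\in(0,1)$. Then Prop.~\ref{prop:reduction} would give $k=o(N^{1-c})$ for all
parity codes with fixed $q$ and with $b/N$ bounded away from zero. In the published
bounds known to us, the exponent of $N$ tends to one as $q$ grows
\cite{Janzer2024,Katz2000,Kerenidis2004}.

\section{Further Criteria for Comparing Partitions}\label{sec:criteria}

The upper bound in Theorem \ref{thm:main} uses only a Lipschitz property. We call a
continuous criterion $\rho:\cP\times\cP\to[0,2]$ \emph{$L$-Lipschitz in the overlaps} if
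there is a function $f:\cP\to\R$ such that $\rho_0(X,Z)=\rho(X,Z)-f(Z)$ satisfies
\[
|\rho_0(X,Z)-\rho_0(X,Z')|\le\frac Lm\,\big\|(\bm Z-\bm Z')\bm X^T\big\|_2
\]
for all partitions and all their representations.

\begin{proposition}\label{prop:lipschitz}
If $\rho$ is $L$-Lipschitz in the overlaps, then
$\E\Delta_n\le(1+8L\sqrt{\log\ell})/\sqrt n$.
\end{proposition}

A sum of $\ell$ distinct entries of $\bm W$ is a $\sqrt\ell$-Lipschitz function of
$\bm W$, and so is a maximum of such sums. Hence $L=2\sqrt\ell$ is admissible for $\rE$,
for $\rM$, and for the normalized van Dongen criterion
\[
2-\sum_p\max_rW_{pr}-\sum_r\max_pW_{pr}.
\]
The normalized Mirkin criterion is $\sum_p\mu_p^2+\sum_r\nu_r^2-2\|\bm W\|_2^2$, where
$\mu_p$ and $\nu_r$ are the row and column sums of $\bm W$. It admits $L=4$. Thus this
pair counting criterion does not share the polynomial dependence on $\ell$ found in
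Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

For the Euclidean and the misclassification criterion, the minimax excess risk of
consensus clustering over datasets of arbitrary size is
$\min\{1,\sqrt{\ell/n}\}$ up to a factor $\ell^{o(1)}$, and mean partitions attain this
rate. Their excess risk vanishes even if there are as many clusters as sample
partitions. We have not determined the exact subpolynomial factor, nor the exact growth
of $\ell$ at which consistency fails. By Prop.~\ref{prop:reduction}, upper bounds for
either question imply length bounds for locally decodable codes. Our results concern
sample size only, and not the cost of computing a mean partition.

\appendix
\section{Proofs}

\subsection{Proof of Prop.~\ref{prop:lipschitz}}

We use the following result. All $\epsilon_i$ and $\epsilon_{ik}$ are independent uniform
signs.

\begin{framed}
\noindent\textbf{Vector contraction inequality \cite{Maurer2016}.}
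\emph{Let $S$ be countable. Suppose that $\psi_i:S\to\R$ and $\phi_i:S\to\R^K$ satisfy
$\psi_i(s)-\psi_i(s')\le\|\phi_i(s)-\phi_i(s')\|_2$ for all $s,s'\in S$ and $i\in[n]$.
Then}
\[
\E\sup_{s}\sum_i\epsilon_i\psi_i(s)\le
\sqrt2\;\E\sup_s\sum_{i,k}\epsilon_{ik}\,\phi_i(s)_k .
\]
\end{framed}

By continuity, suprema over $\bm Z$ may be taken over a countable dense set. Fix
representations $\bm X_i=(x^{(i)}_{rj})$ of the sample and take
$\phi_i(\bm Z)=L\bm Z\bm X_i^T/m$. The columns of $\bm Z$ range independently over the
simplex. Therefore
\[
\E_\epsilon\sup_Z\sum_i\epsilon_i\rho_0(X_i,Z)
\le\frac{\sqrt2L}{m}\sum_{j=1}^m\E_\epsilon\max_{p\in[\ell]}
\sum_{i,r}\epsilon_{ipr}\,x^{(i)}_{rj}
\le2L\sqrt{n\log\ell}.
\]
The last step is the maximal inequality for $\ell$ sub-Gaussian variables with variance
proxy $\sum_{i,r}(x^{(i)}_{rj})^2\le n$. The term $f$ cancels in $G=F_n-F_Q$. By
symmetrization, $\E\sup G$ and $\E\sup(-G)$ are both at most $4L\sqrt{\log\ell/n}$. For a
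fixed partition $Z_0$, we have
\[
\Delta_n\le|G(Z_0)|+\sup G-\inf G .
\]
Since $\rho$ takes values in $[0,2]$, we have $\E|G(Z_0)|\le1/\sqrt n$. \eop

\subsection{Proof of Prop.~\ref{prop:reduction}}

We build a distribution $Q_0$ that has an expected partition for every word in
$\{\pm1\}^N$. A small perturbation of $Q_0$ then favors the partition of one codeword.
Throughout the proof,
\[
\lambda=\frac1{48q^3},\qquad \eta=8q\lambda=\frac1{6q^2},\qquad
g=\frac{2b}{3qm}=\frac{b}{24q^2N}.
\]
Note that $\lambda g/8=b/(9216\,q^5N)\ge10^{-4}\,b/(q^5N)$.

\subsubsection*{Step 1: Constructing the Distributions}

\pt{1} The data points are the triples $(a,\xi,u)\in[N]\times\{\pm1\}^3\times[2q]$. The
$16q$ points with first coordinate $a$ form \emph{site} $a$. For $t=1,2,3$, the
\emph{base partition} $A_t$ splits every site into two clusters according to $\xi_t$. Let
$H_a^+$ and $H_a^-$ be the parts of site $a$ with $\xi_1=1$ and $\xi_1=-1$. For
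$w\in\{\pm1\}^N$, split $H_a^+$ into the sets
\[
R_a=\{(a,\xi,u)\in H_a^+ : u\le q+w_a\xi_2\},\qquad L_a=H_a^+\setminus R_a ,
\]
each of size $4q$. Fix a cyclic order on every block of $\cM_i$, and write $a'$ for the
successor of $a$. The \emph{test partition} $Y(i,w)$ has the following clusters:
\begin{itemize}
\itemsep0em
\item $H_a^-$ and the \emph{link} $R_a\cup L_{a'}$, if $a$ lies in a block of $\cM_i$;
\item $H_a^-$ and $H_a^+$, if $a$ lies in no block of $\cM_i$.
\end{itemize}
Every base or test partition is hard and has $2N$ clusters of size $8q$. Its remaining
$\ell-2N$ clusters are empty.

\pt{2} For independent uniform signs $x_1,\dots,x_q$, let
$\beta=\E[\,|x_1+\dots+x_q|\,x_1\cdots x_q]$. For an even integer $S$, the number
$\frac14(|S+2|-2|S|+|S-2|)$ is one if $S=0$ and zero otherwise. Averaging first over
$x_{q-1}$ and $x_q$ thus gives
\[
\beta=\varsigma\;\Prob(x_1+\dots+x_{q-2}=0),\qquad\varsigma=(-1)^{q/2-1}.
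\]
Zero is the most likely of the $q-1$ values of this sum. Hence $\varsigma\beta\ge1/q$.

\pt{3} Write $w_B=\prod_{a\in B}w_a$. Let $P_i$ be the law of $Y(i,w)$ for uniform $w$.
For $s=\pm1$, let $P_{i,s}$ be the law of $Y(i,w)$ when $w$ is uniform subject to
$w_B=\varsigma s$ for all $B\in\cM_i$. For $\theta\in\{\pm1\}^k$ and a parameter
$\gamma\in(0,1/4]$, define
\[
Q_\theta=\frac{1-\lambda}{3}\sum_{t=1}^3\mathrm{Dirac}(A_t)
+\frac{\lambda}{2k}\sum_{i=1}^k\sum_{s=\pm1}(1+\gamma\theta_is)\,P_{i,s}.
\]
Let $Q_0$ be the same mixture with $\gamma=0$. We call $t$ or $(i,s)$ the \emph{label}
of a draw. With $g_i=\frac12(F_{P_{i,-1}}-F_{P_{i,1}})$, we have
\begin{equation}\label{eq:tilt}
F_{Q_\theta}=F_{Q_0}-\frac{\lambda\gamma}{k}\sum_{i=1}^k\theta_i\,g_i .
\end{equation}
Changing one sign $w_a$ in every block couples $P_{i,1}$ with $P_{i,-1}$. This moves $8b$
data points, and so it changes $\rho(\cdot,Z)$ by at most $16b/m$. Therefore
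\begin{equation}\label{eq:gbound}
|g_i(Z)|\le8b/m=12qg\qquad\text{for all }Z\in\cP .
\end{equation}

\subsubsection*{Step 2: Decoding by Optimal Matchings}

\pt{1} Let $\varphi:\{\pm1\}^3\to[-1,1]$ be the average if $\rho=\rE$, and the majority
if $\rho=\rM$. Averaging $\varphi$ over $\xi_3$ gives $\kappa(\xi_1+\xi_2)$, where
$\kappa=1/3$ for the average and $\kappa=1/2$ for the majority.

For $y,\tilde y\in\{\pm1\}^N$, the \emph{template} $\bm T(y,\tilde y)$ has $\ell-2N$ zero
rows and one row for each $(a,\sigma)\in[N]\times\{\pm1\}$. Row $(a,\sigma)$ vanishes
outside site $a$. Its entry at the point $(a,\xi,u)$ is
\[
\tfrac12\big(1+\sigma\varphi(\xi_1,y_a\xi_2,\tilde y_a\xi_3)\big).
\]
The \emph{overlap} of a row with a set of data points is the sum of its entries on that
set. Summing first over $\xi_3$, we find that row $(a,\sigma)$ has overlap
\begin{equation}\label{eq:overlaps}
\begin{aligned}
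&4q(1\pm\sigma\kappa)&&\text{with }H_a^\pm,\\
&2q(1+\sigma\kappa)+2\sigma\kappa\,w_ay_a&&\text{with }R_a,\\
&2q(1+\sigma\kappa)-2\sigma\kappa\,w_ay_a&&\text{with }L_a .
\end{aligned}
\end{equation}
We call $Z$ \emph{$y$-regular} if there are $\bm Z\in Z$ and $\tilde y$ such that the
overlaps of corresponding rows of $\bm Z$ and $\bm T(y,\tilde y)$ with any set differ by
at most $\eta$.

\pt{2} Let $Z$ be $y$-regular. We claim that
\begin{equation}\label{eq:split}
m\,\alpha(Y(i,w),Z)=c_i+\sum_{B\in\cM_i}\psi_B(w),\qquad
\Big|\,\psi_B(w)-2\kappa\Big|\sum_{a\in B}w_ay_a\Big|\,\Big|\le\frac1{3q},
\end{equation}
where $c_i$ does not depend on $w$, and $\psi_B$ depends only on $(w_a)_{a\in B}$. Both may
depend on $Z$.

The left-hand side is the largest total overlap of an injective assignment of the
non-empty clusters of $Y(i,w)$ to rows of $\bm Z$. We first assign only the $2q$ clusters
of one block $B$, and we compute overlaps with the template.

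The \emph{preferred} row of $H_a^-$ is $(a,-1)$. The preferred rows of the link
$R_a\cup L_{a'}$ are $(a,1)$ and $(a',1)$. If this link takes $(a',1)$, then the only
preferred row left for the next link is $(a'',1)$, and so on around the cycle. Hence
exactly two injective assignments use only preferred rows. We call them rotations. By
\eqref{eq:overlaps}, their values are
\[
6q^2(1+\kappa)\pm2\kappa\sum_{a\in B}w_ay_a .
\]
In any row, $H_a^-$ has overlap at most $4q(1+\kappa)$, and a link has overlap at most
$2q(1+\kappa)+2\kappa$. In a row that is not preferred, these bounds drop by at least
$4q\kappa$. So every other assignment has value at most $6q^2(1+\kappa)-2q\kappa$.

Replacing the template by $\bm Z$ changes the value of each assignment by at most
$2q\eta=1/(3q)$. Since $2/(3q)<2q\kappa$, the best assignment for $\bm Z$ is still a
rotation. Let $\psi_B(w)$ be its value minus $6q^2(1+\kappa)$.

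At a site outside all blocks, the best rows for $H_a^\pm$ are $(a,\pm1)$, because
$8q\kappa>2\eta$. Their overlaps do not depend on $w$. The separate optimal assignments
of all blocks and remaining sites use disjoint rows. Together they are therefore optimal.
This proves \eqref{eq:split}.

\pt{3} In the definition of $P_{i,s}$, the signs on a block $B$ have density
$1+\varsigma s\,w_B$ with respect to the uniform law. Moreover, $e(Y(i,w))=1$. For
$y$-regular $Z$, equation \eqref{eq:split} now gives
\begin{equation}\label{eq:linear}
F_{P_{i,s}}(Z)=F_{P_i}(Z)-s\,g_i(Z),\qquad
g_i(Z)=\frac{2\varsigma}{m}\sum_{B\in\cM_i}\E[\psi_B(w)\,w_B],
\end{equation}
where $w$ is uniform. Each expectation is within $1/(3q)$ of
$2\kappa\beta\prod_{a\in B}y_a$, and $2\kappa\varsigma\beta\ge2/(3q)$. By the definition of
a parity code,
\begin{equation}\label{eq:decode}
\theta_i\,g_i(Z)\ge\frac{2b}{m}\cdot\frac1{3q}=g
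\qquad\text{for all $i$, if $Z$ is $y(\theta)$-regular.}
\end{equation}

\subsubsection*{Step 3: Finding Expected Partitions}

We show that $Q_0$ has a $y$-regular expected partition for every $y\in\{\pm1\}^N$.

\pt{1} We use the standard reduction to multiple alignments
\cite{Dimitriadou2002,Jain2016m,Mixon2026}. An \emph{alignment} selects a representation
of every partition in the finite support of $Q_0$. Let $\bar{\bm X}$ be the $Q_0$-mean of
the selected matrices, with columns $\bar{\bm x}_j$. Minimizing $F_{Q_0}$ is the same as
minimizing jointly over alignments and matrices $\bm Z$. For a fixed alignment, the
solutions are as follows:
\begin{itemize}
\itemsep0em
\item For $\rE$, the minimum is $1-\frac1m\sum_j\|\bar{\bm x}_j\|_2^2$. It is attained at
$\bm Z=\bar{\bm X}$.
\item For $\rM$, the minimum is $2-\frac2m\sum_j\|\bar{\bm x}_j\|_\infty$. It is attained by
assigning each point $j$ to a row where $\bar{\bm x}_j$ is largest.
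\end{itemize}
Put $J=\|\cdot\|_2^2$ in the first case and $J=\|\cdot\|_\infty$ in the second. Fix an
alignment that maximizes $\sum_jJ(\bar{\bm x}_j)$. The corresponding $\bm Z$ represents an
expected partition $Z^*$.

Write $\bar{\bm X}=(1-\lambda)\bar{\bm A}+\lambda\bm U$, where $\bar{\bm A}$ is the mean of
the three base matrices and $\bm U$ is the mean of the test matrices. All columns are
probability vectors, so $|J(\bar{\bm x}_j)-J(\bar{\bm a}_j)|\le2\lambda$.

\pt{2} Call a site \emph{good} if the three base matrices use the same two rows for it. We
show that all sites are good.

Let $n_j\in\{0,1,3\}$ be the number of pairs of base matrices that put point $j$ into the
same row. Checking the three cases gives $J(\bar{\bm a}_j)\le c_0+c_1n_j$, with equality if
$n_j\ge1$. Here $(c_0,c_1)=(\frac13,\frac29)$ for $\rE$ and $(\frac12,\frac16)$ for $\rM$.
Two clusters of one site from different base partitions share a quarter of the site. So
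the average of $n_j$ over a site is a quarter of the number of such pairs of clusters that
lie in a common row. This number is six at a good site and at most five otherwise. At a
good site, $n_j\ge1$ for all points.

Suppose that some sites are not good. In each base matrix, their clusters avoid the rows of
the good sites. Permute the other rows of the three base matrices so that all sites become
good, and keep $\bm U$. This is possible since $\ell\ge2N$. The columns of $\bar{\bm X}$ at
good sites do not change. At every other site, the average of $J(\bar{\bm x}_j)$ grows by at
least $c_1/4-4\lambda\ge\frac1{24}-\frac1{96}>0$. This contradicts maximality.

\pt{3} Let $(a,\sigma)$ denote the row that holds the cluster $\{\xi_1=\sigma\}$ of site
$a$. Since the site is good, this row also holds $\{\xi_2=\sigma y^*_a\}$ and
$\{\xi_3=\sigma\tilde y_a\}$ for some signs $y^*_a$ and $\tilde y_a$. Put
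$\bm T=\bm T(y^*,\tilde y)$.

For $\rE$, we have $\bar{\bm A}=\bm T$ and $\bm Z-\bm T=\lambda(\bm U-\bm T)$. The rows of
$\bm U$ and $\bm T$ are non-negative and sum to at most $8q$. So the overlaps differ by at
most $8q\lambda=\eta$. For $\rM$, we have $\bm Z=\bm T$, because
$\frac23(1-\lambda)>\frac12$. In both cases, $Z^*$ is $y^*$-regular.

\pt{4} Let $\tau\in\{\pm1\}^N$ permute the data points by replacing $\xi_2$ with
$\tau_a\xi_2$ at site $a$. This permutation preserves $\rho$ and fixes every base
partition. It sends $Y(i,w)$ to $Y(i,\tau w)$, and so it preserves every $P_i$. It sends
$y$-regular partitions to $\tau y$-regular partitions. Therefore
\begin{equation}\label{eq:invariant}
\rho(A_t,\tau Z^*)=\rho(A_t,Z^*),\qquad F_{P_i}(\tau Z^*)=F_{P_i}(Z^*).
\end{equation}
The distribution $Q_0$ need not be invariant under $\tau$. However, \eqref{eq:linear} shows
that every regular $Z$ satisfies
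\begin{equation}\label{eq:F0}
F_{Q_0}(Z)=\frac{1-\lambda}3\sum_t\rho(A_t,Z)+\frac\lambda k\sum_iF_{P_i}(Z).
\end{equation}
Hence every $\tau Z^*$ is an expected partition of $Q_0$. We write $Z_\theta=\tau Z^*$ for
the choice $\tau=y^*y(\theta)$. This partition is $y(\theta)$-regular.

\subsubsection*{Step 4: Deriving the Lower Bounds}

\pt{1} We follow Assouad's method \cite{Tsybakov2009}. Choose
$\gamma=\frac14\min\{1,\sqrt{k/n}\}$. Evaluating \eqref{eq:tilt} at $Z_\theta$ and using
\eqref{eq:decode} gives $V_{Q_\theta}\le V_{Q_0}-\lambda\gamma g$. Since
$F_{Q_0}\ge V_{Q_0}$, every $Z\in\cP$ satisfies
\begin{equation}\label{eq:excess}
F_{Q_\theta}(Z)-V_{Q_\theta}\ge
\lambda\gamma\Big(g-\frac1k\sum_i\theta_i\,g_i(Z)\Big).
\end{equation}
Suppose that $\theta$ and $\theta'$ differ only in coordinate $i$. Given its label, the law
of a draw does not depend on $\theta$. Comparing the laws of the labels gives
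\[
\KL(Q_\theta\,\|\,Q_{\theta'})\le\frac{\lambda\gamma}k\log\frac{1+\gamma}{1-\gamma}
\le\frac{4\lambda\gamma^2}k .
\]
By Pinsker's inequality, the laws of the two samples have total variation distance at most
$\gamma\sqrt{2\lambda n/k}$. Now let $\theta$ be uniform and pair it with $\theta'$. From
\eqref{eq:gbound} we get
\[
\E\big[\theta_i\,g_i(\hat Z)\big]\le12qg\,\gamma\sqrt{2\lambda n/k}
=g\sqrt{6/q}\;\gamma\sqrt{n/k}\le g/2 .
\]
By \eqref{eq:excess}, the expected excess risk averaged over $\theta$ is at least
$\lambda\gamma g/2\ge r_n$. This proves the first assertion.

\pt{2} Draw the sample from $Q_0$. Let $D_i$ be the number of labels $(i,1)$ minus the
number of labels $(i,-1)$. Let $\theta_i$ be the sign of $D_i$, with $\theta_i=1$ if $D_i=0$.
Then $Z_\theta$ depends only on the labels, and $V_n\le F_n(Z_\theta)$.

Condition on the labels. By \eqref{eq:linear} and \eqref{eq:invariant}, a draw with label $t$
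has loss $\rho(A_t,Z^*)$ at $Z_\theta$, and a draw with label $(i,s)$ has expected loss
$F_{P_i}(Z^*)-s\,g_i(Z_\theta)$. With \eqref{eq:F0} and \eqref{eq:decode}, this yields
\[
\E V_n\le V_{Q_0}-\frac1n\,\E\sum_iD_i\,g_i(Z_\theta)\le V_{Q_0}-\frac gn\sum_i\E|D_i| .
\]
Put $\mu=\lambda n/k$. Then $\E D_i^2=\mu$ and $\E D_i^4\le\mu+3\mu^2$. H\"older's inequality
gives $\E|D_i|\ge(\E D_i^2)^{3/2}(\E D_i^4)^{-1/2}\ge\mu/\sqrt{1+3\mu}$. Hence
\[
V_{Q_0}-\E V_n\ge\frac{\lambda g}{\sqrt{1+3n/k}}
\ge\frac{\lambda g}2\min\big\{1,\sqrt{k/n}\big\}\ge r_n .
\]
This proves the second assertion. \eop

\subsection{Proof of Lemma \ref{lem:code}}

The polynomials over $\F_q$ in $d$ variables of total degree at most $q-1$ form a space of
dimension $k$. Distinct polynomials in this space define distinct functions on $\F_q^d$. So
there are points $u_1,\dots,u_k$ at which their values can be prescribed freely.

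Let $\chi:\F_q\to\{\pm1\}$ be a non-trivial additive character. Given $\theta$, choose $f$
in this space with $\chi(f(u_i))=\theta_i$ for all $i$. Let $\tilde f$ be the homogeneous
polynomial of degree $q-1$ in $d+1$ variables with $\tilde f(1,u)=f(u)$. Set
$y_a(\theta)=\chi(\tilde f(a))$ for $a\in\F_q^{d+1}$. Let $\cM_i$ consist of the $N/q$ lines
with direction $v_i=(1,u_i)$.

The polynomial $t\mapsto\tilde f(a+tv_i)$ has degree at most $q-1$, and its coefficient of
$t^{q-1}$ is $\tilde f(v_i)=f(u_i)$. The sum of $t^j$ over $\F_q$ is zero for $0\le j<q-1$
and equals $-1=1$ for $j=q-1$. Hence $\sum_t\tilde f(a+tv_i)=f(u_i)$. Applying $\chi$ gives
the parity condition. \eop

\subsection{Proof of Theorem \ref{thm:main}}

\pt{1} The bound on $\E\Delta_n$ follows from Prop.~\ref{prop:lipschitz} with
$L=2\sqrt\ell$ and from $\ell\log\ell\ge1$. Replacing one sample partition changes $\Delta_n$
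by at most $2/n$. The tail bound is then McDiarmid's bounded differences inequality.

\pt{2} We prove assertions (2) and (3) together. First let $\ell$ exceed a sufficiently
large absolute constant. Choose a power of two $q\in[e^\Lambda,2e^\Lambda)$, and let $d\ge1$
be the largest integer with $2q^{d+1}\le\ell$. The code of Lemma \ref{lem:code} satisfies
$2N\le\ell<2qN$. Thus $m=16qN$ lies between $\ell$ and $16e^\Lambda\ell$.

From $d\le(\log\ell)/\Lambda$ we get $d\log d\le\Lambda$. Therefore
\[
k\ge\frac{q^d}{d!}\ge q^de^{-\Lambda}\ge\frac{e^{-\Lambda}}{2q^2}\,\ell .
\]
Prop.~\ref{prop:reduction} applies with
\[
r_n=10^{-4}q^{-6}\min\big\{1,\sqrt{k/n}\big\}
\ge\frac{10^{-4}}{\sqrt2}\,q^{-7}e^{-\Lambda/2}\min\big\{1,\sqrt{\ell/n}\big\}.
\]
Both assertions follow from $q<2e^\Lambda$.

For the finitely many remaining $\ell\ge4$, take $N=\lfloor\ell/2\rfloor$, $q=2$, $k=b=1$,
the block $\{1,2\}$, and $y(\theta)=(\theta,1,\dots,1)$. Then $m=32N\in[\ell,16\ell]$, and
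$r_n$ is a positive multiple of $1/\sqrt n$. It suffices to decrease $c$. \eop

\subsection{Proof of Theorem \ref{thm:sublinear}}

We compress every partition $Z$ to a random sketch that mentions only few of its clusters
and still allows us to estimate $\rho(X,Z)$ for each $X$.

After rescaling, we may assume that $\Psi$ takes values in $[0,1]$. By uniform continuity,
there is an $L\ge1$ with $|\Psi(x)-\Psi(x')|\le\varepsilon/4+L\|x-x'\|_1$ for all $x,x'$. Set
\[
\eta=\min\Big\{\frac12,\frac{\varepsilon}{32L}\Big\},\quad
T=\lceil4\eta^{-4}\rceil,\quad K=(2/\eta)^{4T},\quad
\pi=\ell^{-1/(8K)},\quad s=\lceil2\eta^{-2}\log\ell\rceil .
\]
Adding empty clusters changes neither $e$ nor $\alpha$, and it cannot decrease $\Delta_n$. At
the price of a larger $C$, we may thus assume that $\ell$ exceeds a constant that depends
only on $\eta$.

\subsubsection*{Step 1: Reducing the Problem to Sketches}

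The next lemma is a standard PAC-Bayesian argument \cite{McAllester1999}.

\begin{lemma}\label{lem:sketch}
Let $P_0$ be a distribution on a finite set $\Omega$, and let $f:\cP\times\Omega\to[0,1]$ be
measurable. Suppose that for every $Z$ there is a distribution $P_Z$ on $\Omega$ with
$\KL(P_Z\,\|\,P_0)\le I$ and
\[
\E_{\omega\sim P_Z}|f(X,\omega)-\rho(X,Z)|\le\varepsilon/2\qquad\text{for all }X\in\cP .
\]
Then $\E\Delta_n\le\varepsilon+\sqrt{(I+\log2)/(2n)}$.
\end{lemma}

\noindent\emph{Proof.}
Let $U(\omega)=|\frac1n\sum_if(X_i,\omega)-\int f(X,\omega)\,dQ(X)|$. Then
$\Delta_n\le\varepsilon+\sup_Z\E_{P_Z}U$. For $t>0$, the Donsker--Varadhan inequality gives
$t\,\E_{P_Z}U\le I+\log\E_{P_0}e^{tU}$. For fixed $\omega$, Hoeffding's lemma gives
$\E e^{tU(\omega)}\le2e^{t^2/(8n)}$. By Jensen's inequality,
$\E\sup_Z\E_{P_Z}U\le(I+\log2)/t+t/(8n)$. Minimize over $t$. \eop

\subsubsection*{Step 2: Sketching a Partition}

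Fix $\bm Z\in Z$. Let $\mu_p=\frac1m\sum_jz_{pj}$ and
$\bar\mu_p=\lfloor\ell^2\mu_p\rfloor/\ell^2$. Row $p$ is \emph{active} if $\bar\mu_p>0$ and
\emph{heavy} if $\bar\mu_p\ge\ell^{-1/2}$.

For every active row, draw $s$ data points $j_{p1},\dots,j_{ps}$, where point $j$ has
probability $z_{pj}/(m\mu_p)$. The \emph{record} of the row is
$(\bar\mu_p,j_{p1},\dots,j_{ps})$. Keep the record with probability $\pi_p$, where $\pi_p=1$
for heavy rows and $\pi_p=\pi$ otherwise. All random choices are independent. The sketch
$\omega$ consists of $\bar e=\lfloor\ell e(Z)\rfloor/\ell$ and of a list that has, for each
$p\in[\ell]$, either the kept record or a blank. Let $P_Z$ be its law.

Under $P_0$, all components are independent, and $\bar e$ is uniform on its $\ell+1$ possible
values. A list entry is blank with probability $1-1/\ell$. Otherwise it is uniform on the
$\ell^2m^s$ possible records.

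A blank contributes at most $-\log(1-1/\ell)\le2/\ell$ to the log-likelihood ratio of $P_Z$
and $P_0$. A record contributes at most $(2s+3)\log\ell$, because
$z_{pj}/(m\mu_p)\le\ell^2/m$. The expected number of kept records is at most
$\sqrt\ell+\pi\ell$. Therefore
\begin{equation}\label{eq:kl}
\KL(P_Z\,\|\,P_0)\le\log(\ell+1)+2+(2s+3)(\sqrt\ell+\pi\ell)\log\ell\le C'\ell^{1-c},
\end{equation}
where $c=1/(16K)$ and $C'$ depends only on $\eta$.

\subsubsection*{Step 3: Approximating the Matching Locally}

\pt{1} Fix $X$, and let $\bm X$ be its lexicographically first representation. Put
$\nu_r=\frac1m\sum_jx_{rj}$. We define a bipartite graph. Its left vertices are the active
rows $p$ of $\bm Z$, with $\mass(p)=\bar\mu_p$. Its right vertices are the non-zero rows $r$
of $\bm X$, with $\mass(r)=\nu_r$. The masses on each side sum to at most one. Let
\[
\bar W_{pr}=\frac{\bar\mu_p}{\mu_p}W_{pr},\qquad
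\hat W_{pr}=\frac{\bar\mu_p}{s}\sum_{l=1}^sx_{rj_{pl}} .
\]
The pair $pr$ is an edge of weight $\hat W_{pr}$ if
$\hat W_{pr}\ge2\eta\max\{\bar\mu_p,\nu_r\}$. The edges at $p$ and their weights are
determined by $\bm X$ and the record of $p$.

We have $\E\hat W_{pr}=\bar W_{pr}$. By Hoeffding's inequality and a union bound, the event
\[
\mathcal E=\{\,|\hat W_{pr}-\bar W_{pr}|\le\eta\bar\mu_p\text{ for all }p,r\,\}
\]
has probability at least $1-2\ell^{-2}$. On $\mathcal E$, every edge satisfies
\[
\min\{\bar\mu_p,\nu_r\}\ge\bar W_{pr}\ge\hat W_{pr}/2\ge\eta\max\{\bar\mu_p,\nu_r\}.
\]
The values $\bar W_{pr}$ at a vertex sum to at most its mass. Hence, on $\mathcal E$, all
degrees are at most $1/\eta$, the masses of adjacent vertices differ by a factor of at most
$1/\eta$, and $\hat W_{pr}\le2\nu_r$ on all edges. In particular, a ball of radius $4T$ has at
most $K$ vertices, and their masses are within a factor $K$ of the mass of the center.

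Let $\hat\alpha$ be the maximum weight of a matching in the graph. On $\mathcal E$,
\begin{equation}\label{eq:sparse}
|\hat\alpha-\alpha(X,Z)|\le1/\ell+5\eta .
\end{equation}
Indeed, consider any matching of clusters. Its weight changes by at most $1/\ell$ when we
drop inactive rows and pass from $W$ to $\bar W$. It changes by at most $\eta$ when we pass
to $\hat W$. Its pairs that are not edges weigh at most $4\eta$ in total.

\pt{2} For a set $S$ of left vertices and a vector $u=(u_r)\ge0$, define the convex function
\[
D_S(u)=\sum_ru_r+\sum_{p\in S}\max\Big(\{0\}\cup\{\hat W_{pr}-u_r : pr\text{ is an edge}\}\Big).
\]
We run projected subgradient descent from $u^0=0$. In round $t$, every $p\in S$ whose maximum
at $u^t$ is positive selects the first $r$ that attains it. Let $n_r^t$ be the number of
vertices that select $r$. Set
\[
u_r^{t+1}=\max\{0,\;u_r^t-\eta^3\nu_r(1-n^t_r)\},\qquad
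G(S)=\frac1T\sum_{t=0}^{T-1}D_S(u^t).
\]
The number $G(S)$ is determined by $\bm X$ and the records of the rows in $S$.

Assume $\mathcal E$, and let $S=\mathcal A$ be the set of all left vertices. By linear
programming duality for bipartite matchings, $\min_{u\ge0}D_{\mathcal A}(u)=\hat\alpha$.
Truncating $u_r$ at $2\nu_r$ does not increase $D_{\mathcal A}$. So some minimizer $u^*$
satisfies $\|u^*\|_\nu^2\le4$, where $\|u\|_\nu^2=\sum_ru_r^2/\nu_r$. The vector
$(1-n_r^t)_r$ is a subgradient at $u^t$ with entries of modulus at most $1/\eta$. Hence
\[
\|u^{t+1}-u^*\|_\nu^2\le\|u^t-u^*\|_\nu^2
-2\eta^3\big(D_{\mathcal A}(u^t)-\hat\alpha\big)+\eta^4 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:descent}
0\le G(\mathcal A)-\hat\alpha\le\frac2{\eta^3T}+\frac\eta2\le\eta .
\end{equation}

\pt{3} Collect the terms of $G(S)$ by vertex, so that $G(S)=\sum_vG_v(S)$, with $G_p(S)=0$
for $p\notin S$. By induction, $u_r^t$ depends on $S$ only through the left vertices within
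distance $2t$ of $r$. Hence $G_v(S)$ depends only on $S\cap B_v$, where $B_v$ is the set of
left vertices within distance $2T$ of $v$. On $\mathcal E$, we have
$u_r^t\le t\eta^2\nu_r$. Together with $\hat W_{pr}\le\bar\mu_p$, this gives
$0\le G_v(S)\le T\mass(v)$ for all $S$ and $v$.

\subsubsection*{Step 4: Estimating the Matching from the Sketch}

Let $\zeta_p=1/\pi_p$ if the record of $p$ is kept, and $\zeta_p=0$ otherwise. We evaluate the
multilinear extension of $G$ at $\zeta$:
\[
H=\sum_{S\subseteq\mathcal A}G(S)\prod_{p\in S}\zeta_p\prod_{p\in\mathcal A\setminus S}(1-\zeta_p).
\]
This is an estimator of Horvitz--Thompson type; see \cite{Goldberg2026} for a use of such
estimators in local decoding. Only sets $S$ of kept rows contribute, and rows that are not
kept contribute the factor one. So $H$ is a measurable function of $X$ and $\omega$ alone,
and the formula defines it for every $\omega\in\Omega$.

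Condition on the drawn points, and assume $\mathcal E$. The variables $\zeta_p$ are independent
with mean one. Hence $\E H=G(\mathcal A)$. Write $H=\sum_vH_v$, where $H_v$ is the multilinear
extension of $G_v$ at $\zeta$. The terms have three properties:
\begin{itemize}
\itemsep0em
\item $H_v$ depends only on $(\zeta_p)_{p\in B_v}$. So $H_v$ and $H_{v'}$ are independent if
$v$ and $v'$ have distance greater than $4T$.
\item $|H_v|\le T\mass(v)(2/\pi)^K$, because $|B_v|\le K$ and
$|\zeta_p|+|1-\zeta_p|\le2/\pi$.
\item $H_v$ is constant if all rows in $B_v$ are heavy. Otherwise,
$\mass(v)\le K\ell^{-1/2}$.
\end{itemize}
Since the masses sum to at most two, we conclude that
\[
\Var H\le K\sum_v\Var H_v\le2K^2T^2(2/\pi)^{2K}\ell^{-1/2}=2K^2T^24^K\ell^{-1/4}.
\]
Let $\bar H$ be the point of $[0,1]$ nearest to $H$. Combining the variance bound with
\eqref{eq:sparse} and \eqref{eq:descent}, and removing the conditioning, gives
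\[
\E_{P_Z}|\bar H-\alpha(X,Z)|\le2\ell^{-2}+\ell^{-1}+6\eta+\sqrt2\,KT2^K\ell^{-1/8}\le7\eta
\]
for $\ell$ large in terms of $\eta$. Also, $|\bar e-e(Z)|\le1/\ell\le\eta$. Thus
$f(X,\omega)=\Psi(e(X),\bar e,\bar H)$ satisfies
\[
\E_{P_Z}|f(X,\omega)-\rho(X,Z)|\le\varepsilon/4+8L\eta\le\varepsilon/2 .
\]
Lemma \ref{lem:sketch} and \eqref{eq:kl} complete the proof. \eop

\subsection{Proof of Corollary \ref{cor:growth}}

\pt{1} For every fixed $c\in(0,1)$, we have $\ell_n^{1-c}/n\to0$. So $\E\Delta_n\to0$ by
Theorem \ref{thm:sublinear}. Since $\Psi$ is bounded, McDiarmid's inequality shows that
$\Prob(\Delta_n\ge\E\Delta_n+t)$ is summable in $n$ for every $t>0$. The assertion follows from
the Borel--Cantelli lemma.

\pt{2} Fix a power of two $q>A+1$, and let $d$ be the largest integer with $2q^{d+1}\le\ell$.
For large $\ell$, the code of Lemma \ref{lem:code} has
$k\ge d^{\,q-1}/(q-1)!\ge(\log\ell)^A\ge n$. Prop.~\ref{prop:reduction} gives the assertion
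with $\varepsilon_A=10^{-4}q^{-6}$. \eop

\end{document}
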